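# Fourier-Sparse Bandits Require $T^{2/3}$ Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic bandits whose mean reward $f:G\to[-1,1]$ is a combination of at most $s$ unknown characters of a finite abelian group $G$, such as the Boolean cube or $\mathbb Z_N$. Estimating $f$ and then committing gives regret $\tilde O((sT)^{2/3})$, while the general bounds of order $\sqrt T$ pay a factor $\sqrt{|G|}$. We show that these advantages cannot be combined: no infinite family of groups admits regret $\mathrm{poly}(s,\log|G|)\,T^{2/3-\epsilon}$. On the cube $\{0,1\}^n$, we prove a lower bound of $\min\{T,(sT)^{2/3}\}\,T^{-o(1)}$ whenever $n$ and $s$ exceed a subpolynomial function of $T$. This matches explore-then-commit in the exponents of both $s$ and $T$. On $\mathbb Z_N$, sparsity $N^{o(1)}$ already makes the minimax regret $N^{\pm o(1)}\min\{T^{2/3},\sqrt{NT}\}$ at every horizon.

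## 1 INTRODUCTION

Many systems are tuned by trying configurations and observing noisy scores. A training pipeline may have $n$ binary switches, with performance governed by a few interactions among them. The response of a device to a timing offset may be a sum of a few sinusoids with unknown frequencies. There are too many configurations to try them all, and if the system is in use, every poor trial has a cost.

A standard model for such objectives is Fourier sparsity (Stobbe and Krause, 2012; Hazan et al., 2018). The configurations form a finite abelian group $G$, and
$$f(x)=\sum_{\chi\in\mathcal S}c_\chi\,\chi(x),\qquad |\mathcal S|\le s, \tag{1}$$
where $\mathcal S$ is an unknown set of characters. These are parities on $\mathbb Z_2^n$ and complex exponentials on $\mathbb Z_N$.

For estimation, not knowing $\mathcal S$ costs little: about $s^2\log|G|/\epsilon^2$ uniform samples determine $f$ everywhere to within $\epsilon$. For regret, the known guarantees differ more sharply. If $\mathcal S$ is given, a linear bandit algorithm achieves $\tilde O(\sqrt{sT})$. If it is not, one can explore and commit for $\tilde O((sT)^{2/3})$, or ignore the structure for $O(\sqrt{|G|T})$.

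Lower bounds for sparse linear bandits do not explain this difference. They construct an action set with two kinds of actions, one informative and costly, the other cheap and uninformative. In (1) the action set is fixed, and translations make all actions equivalent. For a fixed symmetric action set the answer can be favorable: sparse functions of degree one on the cube admit regret $\tilde O(s\sqrt T)$. We therefore ask:

> *Can a Fourier-sparse reward be maximized with regret $\mathrm{poly}(s,\log|G|)\sqrt T$? If it cannot, does any algorithm substantially improve on $(sT)^{2/3}$?*

Our results are as follows.

- **Product domains.** On $\mathbb Z_p^n$ with $p$ a fixed prime, the regret is at least $\min\{T,(sT)^{2/3}\}\,T^{-o(1)}$ once $n$ and $s$ exceed a threshold of size $T^{o(1)}$. In particular, $s$ may be much larger than $n$.
- **Cyclic domains.** On $\mathbb Z_N$, polylogarithmic sparsity forces regret $\tilde\Omega(T^{2/3})$ for all $T\le N^{3-\epsilon}$. With a suitable sparsity $N^{o(1)}$, the better of the two elementary algorithms is optimal up to $N^{o(1)}$ at every horizon.
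- **All groups.** The exponent $2/3$ cannot be lowered on any infinite family of finite abelian groups while keeping polynomial dependence on $s$ and $\log|G|$.

Section 2 states the lower bounds, and Section 3 gives the upper bounds that they match. Complete proofs are in the appendices.

### 1.1 Problem Statement

A real function on $G$ is *$s$-sparse* if it has the form (1) with complex coefficients. The sparsity of a sum is at most the sum of the sparsities, and likewise for a product.

In round $t=1,\dots,T$, a possibly randomized learner selects $x_t\in G$ and observes $y_t=f(x_t)+\xi_t$, where the $\xi_t$ are independent standard Gaussians. The learner knows $G$, $s$ and $T$, and has unlimited computation. The minimax regret is
$$R^*(G,s,T)=\inf_{\mathsf{Alg}}\ \sup_{f}\ \mathbb E\sum_{t=1}^T\Big(\max_{x\in G}f(x)-f(x_t)\Big),$$
with the supremum over $s$-sparse $f:G\to[-1,1]$.

A surjective homomorphism $G\to G'$ pulls characters back to characters and turns a learner on $G$ into a learner on $G'$. Hence
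$$R^*(G,s,T)\ge R^*(G',s,T)\quad\text{for every quotient }G'\text{ of }G. \tag{2}$$

Logarithms are natural unless marked otherwise. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log(|G|T)$.

| Setting | Upper bound | Lower bound |
|---|---|---|
| Sparse linear, worst explorable action set, high dimension | $(sT)^{2/3}$ (Hao et al., 2020) | $(sT)^{2/3}$ (Jang et al., 2022) |
| $\mathbb Z_2^n$, degree one | $s\sqrt T$ (Lattimore et al., 2015) | $s\sqrt T$ (standard) |
| $\mathbb Z_p^n$, fixed $p$ | $(sT)^{2/3}$ | $(sT)^{2/3}\,T^{-o(1)}$ **(Theorem 2.1)** |
| $\mathbb Z_N$, suitable $s=N^{o(1)}$ | $N^{o(1)}\min\{T^{2/3},\sqrt{NT}\}$ | $N^{-o(1)}\min\{T^{2/3},\sqrt{NT}\}$ **(Theorem 2.2)** |

*Table 1: Regret for $T\ge s^2$, omitting logarithms of the horizon and of the number of features. The theorems give the parameter ranges.*

### 1.2 Related Work

**Sparse linear bandits.** Model (1) is a sparse linear bandit of dimension $|G|$. The bound of Abbasi-Yadkori et al. (2012) specializes to $\tilde O(\sqrt{s|G|T})$. Hao et al. (2020) obtain $\tilde O((sT)^{2/3})$ when a well-conditioned exploration distribution exists. They also construct an action set with regret $\Omega(s^{1/3}T^{2/3})$ in high dimension, and Jang et al. (2022) improve the dependence on $s$ to $s^{2/3}$. Neither construction is a Fourier dictionary. To our knowledge, earlier lower bounds for (1) have only square-root dependence on $T$.

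**Fourier-sparse learning.** Efficient recovery from queries is classical on the cube (Kushilevitz and Mansour, 1993) and on cyclic groups (Hassanieh et al., 2012). These results charge the same price for every query. Agarwal et al. (2024) use Boolean Fourier features to obtain $T^{2/3}$ regret under unknown network interference, and Wang et al. (2026) study a sparse linear model of interference. Those models provide an outcome for each unit, whereas ours provides one scalar.

**Set functions.** Tajdini et al. (2024) prove a $T^{2/3}$ lower bound against a greedy benchmark for submodular bandits, where small sets are informative but costly. Lemma A.4 uses the same accounting of costly queries as their proof and that of Hao et al. (2020).

**Techniques.** Encoding a vector by its monomials and checking consistency locally is familiar from probabilistically checkable proofs (Arora et al., 1998). Lemma A.2 is a form of the leftover hash lemma (Impagliazzo et al., 1989). The induction over martingales in Lemma A.3 resembles the analysis of noisy decision trees by Girish et al. (2021). The cyclic construction uses the sphere of Behrend (1946), whose points are isolated by inner products as in matching vector codes (Dvir et al., 2011).

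## 2 LOWER BOUNDS

For a sufficiently large absolute constant $C$, let
$$\Lambda(T)=\exp\big(C\sqrt{\log T\,\log\log T}\big)=T^{o(1)}.$$

**Theorem 2.1.** *Let $p$ be prime and $T\ge16$. If $n\ge\Lambda(T)$ and $s\ge p^3\Lambda(T)$, then*
$$R^*(\mathbb Z_p^n,s,T)\ \ge\ \frac{\min\{T,(sT)^{2/3}\}}{p\,\Lambda(T)}.$$
*The hard functions depend on at most $\Lambda(T)$ coordinates.*

On the Boolean cube with $s\ge n$ and $n$ large, the theorem covers all horizons up to $n^{c\log n/\log\log n}$ for a constant $c>0$. By (2), it also applies to $\mathbb Z_m^n$ whenever $p$ divides $m$.

**Proof Sketch.** Let $A$ be the set of vectors that list all monomials of degree at most $D$ in some $z\in\mathbb F_p^d$. A sparse penalty $P$ vanishes on $A$ and makes every other action costly.

A linear equation on $A$ is a polynomial equation in $z$, and one equation of degree $D$ can express $D$ affine equations at once. A subspace of codimension $J$ has a $p^J$-sparse indicator, yet it can therefore select a pairwise independent subset of $A$ with density only $p^{-DJ}$.

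We hide a point $b\in A$ and draw $L$ such indicators, each conditioned to equal one at $b$. The reward is
$$f=-P+\frac{\Delta}{L}\sum_{l=1}^L\psi_l .$$
It equals $\Delta$ at $b$ and zero at almost every other point of $A$. Cheap queries are thus uninformative. Each component has amplitude $\Delta/L$, which suggests that about $L^2/\Delta^2$ costly queries are necessary.

The difficulty is that the components share $b$. Conditioning on all but one of them may reveal $b$, so we cannot average over $b$ one component at a time. Instead we fix $b$ and stop the learner just before its query set has a low-order moment that is sensitive to the planting. Until then, each component can be replaced by an unplanted one with negligible effect, even if $b$ is known. After all replacements the rewards are independent of $b$, and the stopping rule is unlikely to fire.

Balancing $L^2/\Delta^2$ against $\Delta T$ gives $(LT)^{2/3}$, and we can afford $L=s\,T^{-o(1)}/p$. Appendix A.1 contains the proof. $\square$

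On cyclic groups, the $T^{2/3}$ rate persists until the horizon is polynomial in the size of the group.

**Theorem 2.2.** *There is an absolute constant $C'$ with the following property. For all integers $N\ge16$ and $r,T\ge1$, and every $s$ with $(\log N)^{C'r^2}\le s\le N$,*
$$R^*(\mathbb Z_N,s,T)\ \ge\ (\log N)^{-C'r}\,\min\Big\{T^{2/3},\ \sqrt{N^{r/(r+5)}\,T}\Big\}.$$

For fixed $r$, this is $\tilde\Omega(T^{2/3})$ whenever $T\le N^{3r/(r+5)}$. For $r=\lceil(\log N/\log\log N)^{1/3}\rceil$, the required sparsity is $N^{o(1)}$ and the bound is $N^{-o(1)}\min\{T^{2/3},\sqrt{NT}\}$. The proof is in Appendix A.2.

Every large abelian group has a quotient to which one of these theorems applies. This gives the following consequence, proved in Appendix A.3.

**Corollary 2.3.** *Let $G_1,G_2,\dots$ be finite abelian groups with $|G_i|\to\infty$. There are $s_i$ and $T_i\to\infty$ such that*
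$$s_i\log|G_i|=T_i^{o(1)}\qquad\text{and}\qquad R^*(G_i,s_i,T_i)\ge T_i^{2/3-o(1)}.$$
*In particular, no bound of the form $\mathrm{poly}(s,\log|G|)\,T^{2/3-\epsilon}$ with $\epsilon>0$ holds on this family.*

## 3 UPPER BOUNDS

The upper bounds are standard in substance, and the first is the rate of Hao et al. (2020). Orthogonality of the characters allows a short proof by thresholding.

**Algorithm 1: Explore, threshold, commit**

1. Set $\ell=\log(4|G|T)$, $M=\lceil(s^2T^2\ell)^{1/3}\rceil$ and $\epsilon=\sqrt{8\ell/M}$.
2. Play independent uniform actions for $\min\{M,T\}$ rounds.
3. Compute $\hat c_\chi=M^{-1}\sum_{t\le M}y_t\overline{\chi(x_t)}$ for every character $\chi$.
4. In any remaining rounds, play a maximizer of $\hat f=\mathrm{Re}\sum_{\chi:|\hat c_\chi|>\epsilon}\hat c_\chi\chi$.

**Theorem 3.1.** *For every finite abelian group $G$,*
$$R^*(G,s,T)\le\min\Big\{2T,\ 18\,(sT)^{2/3}\log^{1/3}(4|G|T),\ 41\sqrt{|G|T}\Big\}.$$
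*If the support of $f$ lies in a known set $\mathcal D$ of characters, $|\mathcal D|$ replaces $|G|$ in the second term. Moreover, $R^*(\mathbb Z_p^n,s,T)=O(\sqrt{p^sT\log T})$ for $T\ge2$.*

**Proof Sketch.** With high probability every coefficient is estimated to within $\epsilon$. Thresholding then gives $\|\hat f-f\|_\infty\le2s\epsilon$, so the regret is $O(M+s\epsilon T)$. The square-root bounds use an unstructured bandit algorithm, either on $G$ or on a random subset of it. Appendix B gives the details. $\square$

For fixed $p$, Theorems 2.1 and 3.1 differ by a factor $T^{o(1)}(\log|G|)^{1/3}$. If interactions are restricted to at most $\Lambda(T)$ coordinates, then $\log|\mathcal D|=O(\Lambda(T)\log n)$. For that class, with $n\le\mathrm{poly}(T)$ and the hypotheses of Theorem 2.1, the minimax regret is $\min\{T,(sT)^{2/3}\}\,T^{\pm o(1)}$. The last claim of Theorem 3.1 shows that Theorem 2.1 needs some lower bound on $s$.

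## 4 CONCLUSION

Unknown frequencies raise the regret exponent from $1/2$ to $2/3$ on every infinite family of finite abelian groups, if the regret is to depend polynomially on $s$ and $\log|G|$. On product domains, explore-then-commit also has the optimal exponent in $s$.

Three gaps remain. We do not determine whether the factor $(\log|G|)^{1/3}$ is necessary. On the cube, we do not locate the transition between $s=o(\log T)$, where regret $T^{1/2+o(1)}$ is possible, and $s\ge8\Lambda(T)$, where it is not. On cyclic groups, our bounds do not determine the dependence on $s$ when $s=N^{\Omega(1)}$.

## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2012). Online-to-confidence-set conversions and application to sparse stochastic bandits. *AISTATS*.

Agarwal, A., Agarwal, A., Masoero, L., and Whitehouse, J. (2024). Multi-armed bandits with network interference. *NeurIPS*.

Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M. (1998). Proof verification and the hardness of approximation problems. *Journal of the ACM*.

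Behrend, F. A. (1946). On sets of integers which contain no three terms in arithmetical progression. *PNAS*.

Dvir, Z., Gopalan, P., and Yekhanin, S. (2011). Matching vector codes. *SIAM Journal on Computing*.

Girish, U., Tal, A., and Wu, K. (2021). Fourier growth of parity decision trees. *CCC*.

Hao, B., Lattimore, T., and Wang, M. (2020). High-dimensional sparse linear bandits. *NeurIPS*.

Hassanieh, H., Indyk, P., Katabi, D., and Price, E. (2012). Nearly optimal sparse Fourier transform. *STOC*.

Hazan, E., Klivans, A., and Yuan, Y. (2018). Hyperparameter optimization: A spectral approach. *ICLR*.

Impagliazzo, R., Levin, L., and Luby, M. (1989). Pseudo-random generation from one-way functions. *STOC*.

Jang, K., Zhang, C., and Jun, K.-S. (2022). PopArt: Efficient sparse regression and experimental design for optimal sparse linear bandits. *NeurIPS*.

Kushilevitz, E. and Mansour, Y. (1993). Learning decision trees using the Fourier spectrum. *SIAM Journal on Computing*.

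Lattimore, T., Crammer, K., and Szepesvári, C. (2015). Linear multi-resource allocation with semi-bandit feedback. *NeurIPS*.

Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.

Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. *Journal of Theoretical Probability*.

Stobbe, P. and Krause, A. (2012). Learning Fourier sparse set functions. *AISTATS*.

Tajdini, A., Jain, L., and Jamieson, K. (2024). Nearly minimax optimal submodular maximization with bandit feedback. *NeurIPS*.

Wang, X., Bastani, H., Bastani, O., and Ren, Z. (2026). Learning to target with network interference. arXiv:2605.27794.

## A Lower Bound Proofs

### A.1 Proof of Theorem 2.1

We first construct the penalty and the components.

**Lemma A.1.** *Let $d,D,J$ be positive integers. Put $n_0=\binom{d+D}{D}$, $\mathcal X=\mathbb F_p^{n_0}$, $\gamma=1/n_0$ and $K=p^{DJ}$. There are a set $A\subseteq\mathcal X$ of size $p^d$, a $p^3n_0$-sparse function $P:\mathcal X\to[0,1]$, and a distribution $\nu$ on $p^J$-sparse functions $\psi:\mathcal X\to\{0,1\}$ such that:*

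1. *$P=0$ on $A$ and $P\ge\gamma$ outside $A$;*
2. *under $\nu$, the variables $\psi(a)$, $a\in A$, are pairwise independent with mean $1/K$.*

*Proof.* Index the coordinates by the monomials of degree at most $D$ in $z_1,\dots,z_d$. Let $e(z)$ list their values at $z$, and set $A=e(\mathbb F_p^d)$. The map $e$ is injective.

Consider the following tests on $x\in\mathcal X$. One test requires the coordinate of the constant monomial to equal one. For each monomial $\mu$ of degree at least two, fix a factorization $\mu=z_i\mu'$ and require $x_\mu=x_{z_i}x_{\mu'}$. There are at most $n_0$ tests, and $x$ passes them all exactly when $x\in A$. Let $P(x)$ be the number of failed tests divided by $n_0$. Each test depends on at most three coordinates, so its indicator is $p^3$-sparse.

Draw independent uniform $\mathbb F_p$-affine maps $\ell_1,\dots,\ell_J:\mathbb F_p^d\to\mathbb F_{p^D}$. The field norm of $\ell_j(z)$ is the determinant of multiplication by $\ell_j(z)$. It is a polynomial in $z$ over $\mathbb F_p$ of degree at most $D$, and it vanishes exactly when $\ell_j(z)=0$. Its coefficients define a linear form $\phi_j$ on $\mathcal X$ with $\phi_j(e(z))=\mathrm{Norm}(\ell_j(z))$. Set
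$$\psi(x)=\prod_{j=1}^J\mathbf 1\{\phi_j(x)=0\}.$$
Each factor is an average of $p$ characters. Also, $\psi(e(z))=1$ exactly when all the $\ell_j$ vanish at $z$. A uniform affine map takes independent uniform values at two distinct points, which proves the second claim. $\square$

For $b\in A$, let $\nu_b$ be $\nu$ conditioned on $\psi(b)=1$. For a set or tuple $X$ of points, write $\psi^X=\prod_{x\in X}\psi(x)$. Fix an integer $k\ge2$. Call $S\subseteq\mathcal X$ *safe for $b$* if
$$\big|\mathbb E_{\nu_b}\psi^X-\mathbb E_\nu\psi^X\big|\le2^{-k}\qquad\text{for all }X\subseteq S\text{ with }|X|\le k.$$
Subsets of safe sets are safe. A safe set does not contain $b$, because the difference for $X=\{b\}$ is $1-1/K\ge1/2$.

**Lemma A.2.** *A set of at most $T$ points is unsafe for at most $(T+1)^k4^kK$ values of $b\in A$.*

*Proof.* By pairwise independence, the functions $h_b(\psi)=K\psi(b)-1$ are orthogonal in $L^2(\nu)$, with squared norm $K-1$. The difference in the definition of safety is $\langle h_b,\psi^X\rangle$. Bessel's inequality gives $\sum_b\langle h_b,\psi^X\rangle^2\le K$. Thus each $X$ violates the condition for at most $4^kK$ values of $b$. There are at most $(T+1)^k$ choices of $X$. $\square$

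The next lemma concerns a single component. The tester in it is allowed to know $b$.

**Lemma A.3.** *Fix $b\in A$ and put $q=k\log_2|\mathcal X|$. A randomized tester makes at most $M$ adaptive queries $x_u$ and observes $\delta\psi(x_u)+\xi_u$. Suppose that its query set is always safe for $b$, and that $\delta\sqrt M\le1/(32q)$. Then its acceptance probabilities under $\psi\sim\nu_b$ and $\psi\sim\nu$ differ by at most $12\cdot2^{-k}$.*

*Proof.* Assume $M\ge1$, since otherwise there is nothing to prove. Work under the reference measure in which the answers $y_u$ are independent standard Gaussians. Include the tester's randomness in the initial $\sigma$-field, and let $\tau\le M$ be its number of queries.

Put $Z_u=\exp(\delta y_u-\delta^2/2)-1$, which has mean zero. Since $\psi$ takes values in $\{0,1\}$, the likelihood ratio after $u\le\tau$ queries is
$$\mathcal L_u(\psi)=\prod_{v\le u}\big(1+\psi(x_v)Z_v\big).$$
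For a tuple $X$, define $W_u^X=\int\psi^X\mathcal L_u\,d(\nu_b-\nu)$. The difference of acceptance probabilities is at most $\mathbb E|W_\tau^\emptyset|$, and
$$W_u^X-W_{u-1}^X=Z_u\,W_{u-1}^{(X,x_u)}.$$

If the entries of $X$ form a safe set, let $\tau_X$ be the largest $u\le\tau$ for which $X\cup\{x_1,\dots,x_u\}$ is safe, and put $V_u^X=W^X_{\min(u,\tau_X)}$. For all other $X$, put $V_u^X=0$.

For safe $X$, the event $\{u\le\tau_X\}$ is determined before $y_u$ is drawn. On that event, $(X,x_u)$ is safe and $\tau_{(X,x_u)}\ge u$. Therefore $V^X$ is a martingale with increments
$$V_u^X-V_{u-1}^X=\mathbf 1\{u\le\tau_X\}\,Z_u\,V_{u-1}^{(X,x_u)}. \tag{3}$$

For $0\le j\le k$, define
$$a_j=\max_{0\le u\le M}\Big\|\max_{X\in\mathcal X^j}|V_u^X|\Big\|_q .$$
Since $|\mathcal X|^{j/q}\le2$, we have $a_j\le2\max_{u}\max_{X\in\mathcal X^j}\|V_u^X\|_q$.

Let $j<k$ and $X\in\mathcal X^j$. Safety gives $|V_0^X|\le2^{-k}$. As $Z_u$ is independent of the past, each increment (3) has $L^q$ norm at most $\|Z_1\|_q\,a_{j+1}$. Lemmas C.1 and C.2 give
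$$\|V_u^X\|_q\le2^{-k}+\sqrt{qM}\cdot8\delta\sqrt q\cdot a_{j+1}\le2^{-k}+a_{j+1}/4 .$$
Hence $a_j\le2^{1-k}+a_{j+1}/2$.

Each factor of $\mathcal L_u$ has conditional $q$th moment at most $\exp(q(q-1)\delta^2/2)$. Every stopped likelihood ratio therefore has $L^q$ norm at most $\exp(q\delta^2M/2)\le2$. Minkowski's inequality gives $\|V_u^X\|_q\le4$ for all $X$, so $a_k\le8$.

Iterating the recursion yields $a_0\le4\cdot2^{-k}+8\cdot2^{-k}$. The query set is always safe, so $V_M^\emptyset=W_\tau^\emptyset$ and $\mathbb E|W_\tau^\emptyset|\le a_0$. $\square$

**Parameters.** Put
$$\lambda=\lceil\log_2T\rceil,\qquad k=\lambda+7,\qquad D=\big\lceil\sqrt{\lambda/\log\lambda}\,\big\rceil .$$
Let $J$ be the smallest integer with $K=p^{DJ}\ge2^{3\lambda+8}$, and set $d=DJ+k(\lambda+3)+4$.

Minimality of $J$ gives $DJ\le3\lambda+8+D$, so $d=O(\lambda^2)$ uniformly in $p$. Both $n_0\le(d+1)^D$ and $p^{J-1}\le2^{(3\lambda+8)/D}$ are $\exp(O(\sqrt{\lambda\log\lambda}))$. If $C$ is large enough, the hypotheses imply
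$$n\ge n_0,\qquad s\ge2p^3n_0,\qquad s\ge2p^J .$$
By (2), it suffices to work on $\mathcal X$. With $q=kn_0\log_2p$, set
$$L=\min\Big\{T,\Big\lfloor\frac{s}{2p^J}\Big\rfloor\Big\},\quad \Delta=\min\Big\{\gamma,\Big(\frac{\gamma L^2}{1024\,q^2T}\Big)^{1/3}\Big\},\quad \delta=\frac\Delta L,\quad M=\Big\lfloor\frac1{(32q\delta)^2}\Big\rfloor .$$
These choices ensure that
$$\gamma(M+1)\ge\frac{\gamma L^2}{1024\,q^2\Delta^2}\ge\Delta T. \tag{4}$$

**The instance.** Draw $b$ uniformly from $A$, then draw $\psi_1,\dots,\psi_L$ independently from $\nu_b$. Let
$$f=-P+\delta\sum_{l=1}^L\psi_l .$$
This function is $s$-sparse, takes values in $[-1,1]$, and has maximum $f(b)=\Delta$. Every action outside $A$ has regret at least $\gamma$.

**Three experiments.** Fix a learner, and check each proposed query before answering it. If the query would make the query set unsafe for $b$, halt and record the event $E_1$. Otherwise, if it would be the $(M+1)$st query outside $A$, halt without recording $E_1$. We apply this rule in three experiments.

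1. The answers are generated by $f$.
2. The components are drawn from $\nu_b$, but queries in $A$ are answered with pure noise.
3. This is experiment 2 with the components drawn from $\nu$.

Write $\mathbb P_i$ for probability in experiment $i$, including the draw of $b$.

In experiment 3, the answers do not depend on $b$. Continue the learner for all $T$ rounds without halting. Its query set is independent of $b$, and is unsafe for $b$ whenever $E_1$ occurs. By Lemma A.2,
$$\mathbb P_3(E_1)\le\frac{(T+1)^k4^kK}{p^d}\le\frac1{16}.$$

To pass from experiment 3 to experiment 2, fix $b$ and change the law of one component at a time. Condition on the other components. The halted run is then a tester as in Lemma A.3. It simulates queries in $A$ itself, forwards at most $M$ other queries to its oracle, adds the known terms, and accepts if $E_1$ occurs. Consequently,
$$\mathbb P_2(E_1)\le\frac1{16}+12L\,2^{-k}\le\frac1{16}+\frac3{32}. \tag{5}$$

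Let $E_2$ be the event that $\psi_l(x)=1$ for some $l$ and some answered query $x\in A$. Fix $l$, $b$ and the other components. Consider the reference experiment in which $\psi_l\sim\nu_b$ is drawn but omitted from the answers. There it is independent of the queries. Answered queries differ from $b$, so by pairwise independence $\psi_l$ equals one at an answered query in $A$ with probability at most $T/K$.

The likelihood ratio of experiment 2 to this reference experiment has second moment at most $e^{\delta^2M}\le2$. Cauchy–Schwarz and a union bound give
$$\mathbb P_2(E_2)\le L\sqrt{2T/K}\le\frac1{\sqrt{128}}, \tag{6}$$
where we used $L\le T$ and $K\ge256T^3$.

**The regret.** Couple experiments 1 and 2 by using the same $b$, components, noise and learner randomness. They coincide unless $E_2$ occurs in experiment 2. By (5) and (6), with probability at least $1/2$ they coincide and neither $E_1$ nor $E_2$ occurs.

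On that event there are two possibilities. If the run halts, the learner plays $M+1$ actions outside $A$, and its regret is at least $\Delta T$ by (4). If it does not halt, every played action in $A$ has value zero and every other action has regret at least $\gamma\ge\Delta$. The regret is again at least $\Delta T$. Therefore
$$R^*(\mathbb Z_p^n,s,T)\ge\frac{\Delta T}2=\frac12\min\Big\{\gamma T,\ \Big(\frac{\gamma}{1024\,q^2}\Big)^{1/3}(LT)^{2/3}\Big\}.$$
Finally, $L\ge\min\{T,s/(4p^J)\}$ and $(p\log_2p)^{2/3}=O(p)$. Each of $n_0$, $k$ and $p^{J-1}$ is $\exp(O(\sqrt{\lambda\log\lambda}))$. Taking $C$ sufficiently large proves the theorem. $\square$

### A.2 Proof of Theorem 2.2

Here a single hidden component suffices.

**Lemma A.4.** *Let $A_1,\dots,A_K\subseteq G$ be disjoint sets with union $A$, where $K\ge8$. Let $0<\gamma\le1$ and $0\le\epsilon\le\gamma/(8K)$. Suppose that $P,g_1,\dots,g_K:G\to[0,1]$ are $(s/2)$-sparse and satisfy:*

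1. *$P\ge\gamma$ outside $A$;*
2. *$g_a\le\epsilon$ on $A\setminus A_a$ for every $a$;*
3. *for every $a$, some $x_a\in A_a$ has $P(x_a)\le\epsilon$ and $g_a(x_a)\ge3/4$.*

*Then $R^*(G,s,T)\ge\frac1{64}\min\{\gamma T^{2/3},\sqrt{KT}\}$.*

*Proof.* Put
$$\Delta=\tfrac18\min\big\{\gamma,(\gamma/T)^{1/3},\sqrt{K/T}\big\},\qquad \alpha=(\Delta+8\Delta^3T)/\gamma .$$
Then $\alpha\le1$, $\alpha\gamma\ge\Delta$, and $\alpha\epsilon\le\Delta(1+K/8)/(8K)\le\Delta/8$. The functions $f_0=-\alpha P$ and $f_a=f_0+\Delta g_a$ are admissible. Suppose that a learner has regret below $\Delta T/8$ on all of them. Let $T_a$ count its plays in $A_a$, and let $T_{\rm out}$ count its plays outside $A$.

Under $f_0$, a play outside $A$ has regret at least $\alpha(\gamma-\epsilon)\ge4\Delta^3T$. Thus $\mathbb E_0T_{\rm out}\le1/(32\Delta^2)$. Choose $a$ with $\mathbb E_0T_a\le T/K$. The chain rule for relative entropy gives
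$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_a)=\frac{\Delta^2}2\,\mathbb E_0\sum_tg_a(x_t)^2\le\frac{\Delta^2}2\Big(\frac1{32\Delta^2}+\frac TK+\epsilon^2T\Big)\le\frac1{32}.$$
By Pinsker's inequality, $\mathbb E_aT_a\le T/K+T/8\le T/4$.

We have $f_a(x_a)\ge5\Delta/8$, while $f_a\le\epsilon\Delta$ outside $A_a$. The regret under $f_a$ is therefore at least $(3T/4)(\Delta/2)$, a contradiction. Hence $R^*\ge\Delta T/8$, which implies the claim. $\square$

**Parameters.** Set
$$\beta=\lceil\log_2N\rceil,\quad m=\beta^r,\quad Q=\beta^2m,\quad B=\beta^{r+5},\quad w=1/B,\quad d=\lfloor\log_BN\rfloor .$$
If $C'$ is large enough, the hypothesis $(\log N)^{C'r^2}\le N$ implies $\beta\ge16$ and $4\le d\le\beta$.

Squared norms of vectors in $\{0,\dots,m-1\}^d$ take at most $dm^2$ values. Let $\rho$ be the most frequent value, let $\Sigma$ be the set of all these vectors with squared norm $\rho$, and put $K=|\Sigma|$. Since $B^{d+1}>N$,
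$$N\ \ge\ K\ \ge\ \frac{m^{d-2}}{\beta}\ \ge\ \max\Big\{8,\ \frac{N^{r/(r+5)}}{\beta m^3}\Big\}. \tag{7}$$
Take $\gamma=1/(8\beta^2m^4)$ and $\epsilon=\gamma/(8N)$.

**The cells.** For $x\in\mathbb Z_N$ and $1\le i\le d$, let $\theta_i(x)=B^{i-1}x/N\in\mathbb R/\mathbb Z$. All distances below are measured on this circle. For $a\in\Sigma$, let $A_a$ be the set of $x$ such that $\theta_i(x)$ is within $3w$ of $a_i/Q$ for every $i$. The cells are disjoint because $6w<1/Q$.

Let $x_a$ be an integer nearest to $N\sum_{j=1}^da_j/(QB^{j-1})$. In $\theta_i(x_a)$, the terms with $j<i$ are integers because $Q$ divides $B$. The terms with $j>i$ sum to at most $m/(Q(B-1))\le w/2$. Rounding contributes at most $B^{d-1}/(2N)\le w/2$. Thus every $\theta_i(x_a)$ is within $w$ of $a_i/Q$.

**The penalty.** For $u:\mathbb R/\mathbb Z\to[0,1]$, let $\tilde u$ be the trigonometric polynomial supplied by Lemma C.3 with parameters $w$ and $\epsilon$. Its degree is at most $H=\beta^{O(r)}$.

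Let $\Gamma=\{0,1/Q,\dots,(m-1)/Q\}$. Let $u$ be the indicator of the points at distance greater than $2w$ from $\Gamma$. Let $v$ equal $j^2/m^2$ within distance $4w$ of $j/Q\in\Gamma$, and zero elsewhere. Define
$$P(x)=\frac1{2d}\sum_{i=1}^d\tilde u(\theta_i(x))+\frac12\Big(\frac1d\sum_{i=1}^d\tilde v(\theta_i(x))-\frac{\rho}{dm^2}\Big)^2 .$$
Then $0\le P\le1$, and $P(x_a)\le\epsilon/2+\epsilon^2/2\le\epsilon$.

Suppose that $x$ lies in no cell. If some $\theta_i(x)$ is farther than $3w$ from $\Gamma$, then $P(x)\ge(1-\epsilon)/(2d)\ge\gamma$. Otherwise, every $\theta_i(x)$ is within $3w$ of $z_i/Q$ for some $z\in\{0,\dots,m-1\}^d$ with $\|z\|_2^2\ne\rho$. In that case
$$P(x)\ge\frac12\Big(\frac1{dm^2}-\epsilon\Big)^2\ge\gamma .$$

**The hidden components.** Expand $a\in\Sigma$ coordinatewise in base $\beta$ as $a=\sum_{j=0}^{r-1}\beta^ja^{(j)}$, with $a^{(j)}\in\{0,\dots,\beta-1\}^d$. Let $h$ be the indicator of the points within $1/(2Q)$ of zero, and define
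$$g_a(x)=\prod_{j=0}^{r-1}\tilde h\Big(\langle a^{(j)},\theta(x)\rangle-\frac{\langle a^{(j)},a\rangle}{Q}\Big).$$

For $x\in A_z$, the $j$th argument is within $3\beta^2w\le3/(16Q)$ of $\langle a^{(j)},z-a\rangle/Q$. This inner product is an integer of absolute value less than $d\beta m\le Q$. Also, $w\le1/(16Q)$. By Lemma C.3, the $j$th factor is at least $1-\epsilon$ if the integer is zero, and at most $\epsilon$ otherwise.

If all $r$ integers vanish, then $\langle a,z\rangle=\|a\|_2^2=\|z\|_2^2$, which forces $z=a$. Hence $g_a\le\epsilon$ on every other cell, and $g_a(x_a)\ge(1-\epsilon)^r\ge3/4$.

**Sparsity.** For every integer vector $c$, the map $x\mapsto\exp(2\pi\mathrm i\langle c,\theta(x)\rangle)$ is a character of $\mathbb Z_N$. Thus $P$ is $O(d^2H^2)$-sparse and each $g_a$ is $(2H+1)^r$-sparse. Both quantities are $\beta^{O(r^2)}$, and so are at most $s/2$ when $C'$ is large enough. Lemma A.4, inequality (7) and $\gamma=\beta^{-O(r)}$ prove the theorem. $\square$

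### A.3 Proof of Corollary 2.3

Write $G=\mathbb Z_{N_1}\times\dots\times\mathbb Z_{N_n}$ with $1<N_1\mid\dots\mid N_n=N$, and put $\ell=\log|G|$. Let $p$ be a prime dividing $N_1$. Both $\mathbb Z_N$ and $\mathbb Z_p^n$ are quotients of $G$, with $p\le N$ and $n\ge\ell/\log N$. All asymptotics below are as $\ell\to\infty$.

If $\log N\ge(\log\ell)^{5/4}$, take $T=\lfloor\sqrt N\rfloor$ and $s=\lceil(\log N)^{C'}\rceil$. Then $s\ell=T^{o(1)}$. Theorem 2.2 with $r=1$ gives regret at least $T^{2/3}(\log N)^{-C'}=T^{2/3-o(1)}$.

Otherwise, take $T=\lceil\exp((\log\ell)^{3/2})\rceil$ and $s=\lceil p^3\Lambda(T)\rceil$. Then $p$, $s$ and $\ell$ are all $T^{o(1)}$. Moreover, $\Lambda(T)=\ell^{o(1)}\le n$ for large $\ell$. Theorem 2.1 gives regret at least $T^{2/3-o(1)}$.

In both cases, (2) transfers the bound to $G$. $\square$

## B Proof of Theorem 3.1

The bound $2T$ is immediate. For Algorithm 1, assume $M<T$, since otherwise its regret is at most $2M$.

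During exploration, $y_t\overline{\chi(x_t)}$ has mean $c_\chi$. Its centered real and imaginary parts are sub-Gaussian with variance proxy $2$: one unit comes from the bounded signal and one from the noise. A union bound gives
$$\mathbb P\Big(\max_\chi|\hat c_\chi-c_\chi|>\epsilon\Big)\le4|G|\,e^{-M\epsilon^2/8}=\frac1T .$$
Outside this event, every zero coefficient is discarded, and every nonzero coefficient has error at most $2\epsilon$ after thresholding. Hence $\|\hat f-f\|_\infty\le2s\epsilon$. The expected regret is at most
$$2M+4s\epsilon T+2\le18\,(s^2T^2\ell)^{1/3}.$$
If a dictionary $\mathcal D$ is known, we estimate only its coefficients and take the union bound over $\mathcal D$.

The MOSS algorithm on $K$ arms with $1$-sub-Gaussian noise has regret at most $39\sqrt{KT}$ plus the sum of the gaps (Lattimore and Szepesvári, 2020, Theorem 9.1). Our gaps are at most $2$, so this is at most $41\sqrt{KT}$ when $K\le T$. When $K>T$, the bound $2T$ gives the same conclusion. Take $K=|G|$.

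Finally, an $s$-sparse function on $\mathbb Z_p^n$ is constant on the cosets of a subgroup of index at most $p^s$. A uniform sample of $\lceil p^s\log T\rceil$ points therefore contains a maximizer with probability at least $1-1/T$. Running MOSS on that sample proves the last claim. $\square$

## C Auxiliary Lemmas

**Lemma C.1** (Rio, 2009). *For $q\ge2$ and a real martingale $(V_u)$ in $L^q$,*
$$\|V_u\|_q^2\le\|V_0\|_q^2+(q-1)\sum_{v=1}^u\|V_v-V_{v-1}\|_q^2 .$$

**Lemma C.2.** *Let $\xi$ be a standard Gaussian, $q\ge2$, $\delta\ge0$ and $q\delta^2\le1$. Then $\|e^{\delta\xi-\delta^2/2}-1\|_q\le8\delta\sqrt q$.*

*Proof.* Put $Y=\delta\xi-\delta^2/2$. Then $\|Y\|_{2q}\le\delta\sqrt{2q}+\delta^2/2\le2\delta\sqrt q$, and $\|e^Y\|_{2q}\le e^{q\delta^2}\le e$. Apply Cauchy–Schwarz to $|e^Y-1|\le|Y|(1+e^Y)$. $\square$

**Lemma C.3.** *Let $0<w,\epsilon\le1/2$ and $H=\lceil w^{-2}\log(1/(\epsilon w))\rceil$. For every measurable $u:\mathbb R/\mathbb Z\to[0,1]$, there is a trigonometric polynomial $\tilde u:\mathbb R/\mathbb Z\to[0,1]$ of degree at most $H$ such that $|\tilde u(\theta)-u(\theta)|\le\epsilon$ whenever $u$ is constant on $[\theta-w,\theta+w]$.*

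*Proof.* Convolve $u$ with the probability density proportional to $\cos^{2H}(\pi\theta)$, which has degree $H$. Its normalizing integral is $\binom{2H}{H}4^{-H}\ge1/(2H+1)$. The mass of this density outside $[-w,w]$ is at most
$$(2H+1)\,e^{-\pi^2Hw^2}\le5(\epsilon w)^{-3}(\epsilon w)^9\le\epsilon .$$
When $u$ is constant on $[\theta-w,\theta+w]$, the error at $\theta$ is at most this mass. $\square$
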